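# Convergence of a Structure-Preserving Doubling Algorithm for Accretive and Sectorial Quadratic Matrix Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubling algorithm of Yu and Dong for $AX^2+BX+C=0$ with complex $n\times n$ coefficients. We replace their norm and sign hypotheses by an accretivity condition: up to a constant left factor, $\lambda A+B+\lambda^{-1}C$ has a positive semidefinite Hermitian part on a circle about the origin, definite at one point at least. The algorithm then never breaks down, and it converges quadratically whenever the $n$th and $(n+1)$st eigenvalues differ in modulus. If, in addition, the field of values stays in a sector of half-angle $\alpha<\pi/2$, it also converges in the critical case, with an error of exact order $2^{-k}$. Under this sector condition, the relative error of a normalized iterate is at most $c_\alpha(n^2/2^k)^{1-2\alpha/\pi}$ for $2^k\ge 8n^2$. No bound with a larger exponent and a constant polynomial in $n$ exists. Without the sector condition, the iteration converges if the circle carries one distinct eigenvalue and may diverge if it carries two.

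**Key words.** quadratic matrix equation, doubling algorithm, cyclic reduction, sectorial matrix, critical case

**AMS Subject Classification.** 15A24; 65H10; 47B35

## 1. Introduction

Our subject is the quadratic matrix equation (QME)
$$AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n},\tag{1.1}$$
together with its dual
$$CZ^2+BZ+A=0.\tag{1.2}$$
Put $Q(\lambda)=\lambda^2A+\lambda B+C$ and $\operatorname{Re}M=(M+M^*)/2$. For $0\le\alpha<\pi/2$, call $M$ *$\alpha$-sectorial* if every $x^*Mx$ lies in $\Sigma_\alpha=\{re^{i\theta}:r\ge0,\ |\theta|\le\alpha\}$. We use two hypotheses.

**(A)** There are a nonsingular $H$ and $t>0$ such that $\Phi(\lambda)=\lambda^{-1}HQ(\lambda)$ satisfies $\operatorname{Re}\Phi(\lambda)\succeq0$ for all $|\lambda|=t$, and $\operatorname{Re}\Phi(\lambda)\succ0$ for at least one such $\lambda$.

**(S$_\alpha$)** Condition (A) holds, and $\Phi(\lambda)$ is $\alpha$-sectorial for all $|\lambda|=t$.

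With $H=B^{-1}$, condition (A) says that the field of values of $tB^{-1}A+t^{-1}(B^{-1}C)^*$ is a proper subset of the closed unit disc. This places no bound on $B^{-1}A$ or $B^{-1}C$ separately.

In a damped mass-spring system, $A$, $B$ and $C$ describe mass, damping and stiffness. Order the eigenvalues of $Q$, including infinite ones, as $|\lambda_1|\ge\dots\ge|\lambda_{2n}|$. If $|\lambda_n|>|\lambda_{n+1}|$, a solvent of (1.1) is *minimal* when its eigenvalues are $\lambda_{n+1},\dots,\lambda_{2n}$, and *dominant* when they are $\lambda_1,\dots,\lambda_n$. The case $|\lambda_n|=|\lambda_{n+1}|$ is called *critical*.

Yu and Dong [14] introduced an M-matrix structure-preserving doubling (MSD) algorithm for these solvents. They take $A\ge0$ nonsingular and $B,C$ nonsingular M-matrices with $B^{-1}C\ge0$. Their Theorem 4.1 gives monotone quadratic convergence when
$$\|B^{-1}A\|+\|B^{-1}C\|<1.\tag{1.3}$$
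They remark on equality in (1.3) and ask whether $B^{-1}C\ge0$ can be dropped. For $A=I$, Yu, Dong, Tang and Wen [15] and Chen [4] replaced (1.3) by the requirement that $B-C-I$ be a nonsingular M-matrix.

The MSD algorithm is a form of cyclic reduction. Its quadratic convergence is known when the two extreme solvents exist and no breakdown occurs [1, 2]. The case of (A) in which $\operatorname{Re}\Phi\succ0$ on the whole circle is also essentially known, through the finite section method [3] and the work of Guo and Lin [10] and Guo, Kuo and Lin [9]. That case already covers (1.3) without sign conditions, and we do not claim it as new.

The critical case has been treated structure by structure. Chiang et al. [5] proved at least linear convergence with rate $1/2$ for $X+A^TX^{-1}A=Q$ and for null recurrent quasi-birth-death (QBD) equations. Guo, Higham and Tisseur [8] and Yu, Li and Dong [16] treated classes of weakly overdamped quadratics. The analyses of Huang and Lin [11] and Li and Meini [12] impose conditions on the unimodular eigenvalues and assume that the iteration does not break down.

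We prove one convergence theorem, Theorem 4.1, that needs no symmetry, no sign pattern and no assumption on partial multiplicities or breakdown. Its hypotheses cover (1.3) with equality, the equations of [4, 15], regular irreducible QBD equations and their complex analogues, and weakly overdamped quadratics. Under (S$_\alpha$) it gives the exact order of the error in the critical case. It also gives a forward error bound that depends only on $n$ and $\alpha$ and has the best possible exponent. We know of no earlier bound of this kind for the algorithm, even for $\alpha=0$.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho$ is the spectral radius, $\succeq$ is the semidefinite order, and $\ge$ and $|\cdot|$ are entrywise. We need two standard facts.

**Lemma 1.1.** *(a) If $M$ is $\alpha$-sectorial, then*
$$|y^*Mx|\le\sec\alpha\,(\operatorname{Re}x^*Mx)^{1/2}(\operatorname{Re}y^*My)^{1/2}.$$
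*If $M$ is also nonsingular, then $\operatorname{Re}M\succ0$ and $M^{-1}$ is $\alpha$-sectorial.*

*(b) If $\|V\|\le1$, then $I+V$ is $\alpha$-sectorial for some $\alpha<\pi/2$, and $\operatorname{Re}\xi^*(I+V)\xi=0$ implies $V\xi=-\xi$.*

**Proof.** For (a), write $M=K(I+iL)K$ with $K=(\operatorname{Re}M)^{1/2}$, $L=L^*$ and $\|L\|\le\tan\alpha$. Note also that $x^*M^{-1}x=\overline{y^*My}$ for $y=M^{-1}x$. In (b), equality in the Cauchy–Schwarz inequality gives $V\xi=V^*\xi=-\xi$. Hence $V-V^*$ vanishes on the kernel of $\operatorname{Re}(I+V)\succeq0$, which gives the sector. □

Section 2 proves that solvents exist and identifies equations satisfying our hypotheses. Section 3 shows that the algorithm is well defined, and Section 4 proves convergence. Section 5 gives the sharpness examples, and Section 6 lists what remains open.

## 2. A sufficient condition for the existence of solvents

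Replacing $(A,B,C)$ by $(tHA,HB,t^{-1}HC)$ divides the eigenvalues and solvents of (1.1) by $t$ and reduces (A) to the *normalized* case $H=I$, $t=1$. In that case put
$$\phi(z)=zC+B+z^{-1}A,\qquad h=\operatorname{Re}\phi,\qquad a(u,v)=\int v^*\phi u,\qquad \|u\|_h^2=\int u^*hu .$$
All integrals are over the unit circle $\mathbb T$ with normalized measure.

Let $\mathcal P_N$ be the space of vector polynomials of degree less than $N$. The matrix of $a$ on $\mathcal P_N$ is the $N\times N$ block tridiagonal matrix $\mathcal T_N$ with $C$, $B$, $A$ below, on and above the diagonal. The dual problem $(C,B,A)$ has symbol $\phi(1/z)$, and the *adjoint problem* $(C^*,B^*,A^*)$ has symbol $\phi^*$. Both inherit (A) and (S$_\alpha$).

**Lemma 2.1.** *Under normalized (A), $\operatorname{Re}\mathcal T_N\succ0$ for all $N$. Let $W_N$ and $\hat W_N$ be the first and last diagonal blocks of $\mathcal T_N^{-1}$, with $W_0=\hat W_0=0$. Then*
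$$W_{N+1}^{-1}=B-AW_NC,\tag{2.1}$$
*and the sequences $W_N$, $\hat W_N$ and $W_{N+1}^{-1}$ are bounded.*

**Proof.** The trigonometric polynomial $\det h$ is nonnegative and not identically zero, and $h\succeq(\det h)(\max_{\mathbb T}\|h\|)^{1-n}I$. By the Fejér–Riesz theorem there is a scalar polynomial $g$ without zeros in $|z|<1$ such that $h\succeq|g|^2I$. For a polynomial $u$ this gives
$$\|u\|_h\ge\|gu\|_{L^2}\ge|g(0)|\,\|u(0)\|.\tag{2.2}$$
The first inequality shows that $\operatorname{Re}\mathcal T_N\succ0$, and (2.1) is the Schur complement formula.

Given $b\in\mathbb C^n$, let $u^N\in\mathcal P_N$ solve $a(u^N,v)=v(0)^*b$ for all $v\in\mathcal P_N$. Then $u^N(0)=W_Nb$, and
$$|g(0)|^2\|W_Nb\|^2\le\|u^N\|_h^2=\operatorname{Re}b^*W_Nb.\tag{2.3}$$
Thus $\|W_N\|\le|g(0)|^{-2}$, and (2.1) bounds the inverses. Finally, $\hat W_N$ is the matrix $W_N$ of the dual problem. □

**Theorem 2.1.** *Under normalized (A), there is a nonsingular $W$ with $W^{-1}=B-AWC$ such that $X=-WC$ and $R=-AW$ satisfy*
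$$Q(\lambda)=(I-\lambda R)W^{-1}(\lambda I-X),\qquad\rho(X)\le1,\quad\rho(R)\le1.\tag{2.4}$$
*In particular, $X$ is a solvent whose eigenvalues are $n$ eigenvalues of $Q$ of smallest modulus. If $W_N$ converges, its limit is such a matrix $W$. Under (S$_\alpha$), $W_N$ does converge.*

**Proof.** Suppose first that $W_N\to W$. By (2.1), $W^{-1}=B-AWC$. The factorization follows by expansion, and $(AX+B)X=W^{-1}X=-C$.

The coefficients $u_1,\dots,u_N$ of $u^N$ satisfy $u_1=W_Nb$ and $u_{j+1}=-W_{N-j}Cu_j$. Hence they tend to the Taylor coefficients of
$$u(z)=(I-zX)^{-1}Wb.\tag{2.5}$$
By (2.2) and (2.3), $gu^N$ is bounded in $L^2$, so $gu$ belongs to the Hardy space $\mathcal H^2$. Thus $u$ has no pole in $|z|<1$ for any $b$, and $\rho(X)\le1$. The adjoint problem gives $\rho(R)\le1$.

Now assume (S$_\alpha$), and let $\mathcal V$ be the closure of the polynomials in the norm $\|\cdot\|_h$. Lemma 1.1 gives $|a(u,v)|\le\sec\alpha\,\|u\|_h\|v\|_h$. By (2.2), evaluation at $0$ extends continuously to $\mathcal V$. The Lax–Milgram lemma gives $u\in\mathcal V$ with $a(u,v)=v(0)^*b$ for all $v\in\mathcal V$, and Céa's lemma [6] gives
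$$\|u-u^N\|_h\le\sec\alpha\,\operatorname{dist}_h(u,\mathcal P_N)\to0.\tag{2.6}$$
So $W_N$ converges. Since $gu^N\to gu$ in $L^2$, this $u$ equals the function (2.5) almost everywhere on $\mathbb T$.

Under (A) alone, replace $B$ by $B+\varepsilon I$ with $\varepsilon>0$. The new symbol is sectorial for some angle, and the same $g$ serves. The resulting matrices $W^{(\varepsilon)}$ are therefore bounded by $|g(0)|^{-2}$. Any limit point as $\varepsilon\to0$ has the required properties. □

Let $\langle B\rangle$ be the comparison matrix of $B$, with diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$.

**Proposition 2.1.** *Condition (S$_\alpha$) holds for some $\alpha<\pi/2$ in cases (i) and (ii).*

*(i) $B$ is nonsingular and $4\|B^{-1}A\|\|B^{-1}C\|\le1$.*

*(ii) $\det Q\not\equiv0$, and for some $s>0$ the matrix $M(s)=\langle B\rangle-s|A|-s^{-1}|C|$ is a nonsingular M-matrix or an irreducible singular M-matrix.*

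*Condition (A) holds, with no eigenvalue other than possibly $-t$ on the circle, in case (iii).*

*(iii) $A,C\succeq0$, $\operatorname{Re}B\succ0$ and $\operatorname{Re}B\succeq tA+t^{-1}C$.*

**Proof.** (i) Take $H=B^{-1}$ and choose $t$ so that, after normalization, $\|A\|,\|C\|\le1/2$. For $z\in\mathbb T$,
$$2x^*\phi(z)x=\xi^*(I+V)\xi,\qquad V=\begin{bmatrix}0&2A\\2C&0\end{bmatrix},\quad\xi=\begin{bmatrix}x\\z^{-1}x\end{bmatrix}.$$
Lemma 1.1(b) gives the sector. It also shows that $h(z)\succ0$ unless $-z/2$ is an eigenvalue of $A$.

(ii) Scale so that $s=1$, and multiply on the left by a diagonal unitary matrix so that $b_{ii}\ge0$. We may also replace $Q$ by $D_1QD_2$ for positive diagonal $D_1,D_2$, since this is congruent to $D_2^{-1}D_1Q$.

If $M=M(1)$ is a nonsingular M-matrix, choose $D_1,D_2$ so that all its row and column sums are positive. Then $x^*hx\ge|x|^TM|x|>0$ for $x\neq0$, and compactness gives the sector.

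It remains to treat the case where $M(1)$ is irreducible and singular and no $M(s)$ is a nonsingular M-matrix. The Perron vectors give a scaling in which all row and column sums of $M(1)$ vanish. The least real eigenvalue of $M(s)$ is simple and attains its maximum $0$ at $s=1$. Differentiating gives $\sum|a_{ij}|=\sum|c_{ij}|$.

Draw an edge $e:i\to j$ for each nonzero $a_{ij}$, $c_{ij}$ and off-diagonal $b_{ij}$, with $d_e=-1,1,0$ respectively. Write the entry as $w_e\omega_e$ with $w_e>0$ and $|\omega_e|=1$. Then
$$x^*\phi(z)x=\sum_{e:i\to j}w_e\left(|x_i|^2+\omega_ez^{d_e}\bar x_ix_j\right).\tag{2.7}$$
Inflow equals outflow at each vertex, and $\sum w_ed_e=0$. These are linear equations with integer coefficients, so $w$ is a finite nonnegative combination of positive integer solutions. By Euler's theorem, each of these counts the edges of a closed walk $e_1,\dots,e_L$ with $\sum d_{e_l}=0$. (Such decompositions are used for centered random walks; see [13].)

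Let $i_0,\dots,i_L=i_0$ be the vertices of one walk, and put $\xi_l=z^{d_{e_1}+\dots+d_{e_l}}x_{i_l}$, so that $\xi_L=\xi_0$. The walk contributes to (2.7) a nonnegative multiple of
$$\sum_{l=1}^L\left(|\xi_{l-1}|^2+\omega_{e_l}\bar\xi_{l-1}\xi_l\right)=\xi^*(I+V)\xi,$$
where $V$ is unitary and independent of $z$. Lemma 1.1(b) gives the sector. Since $\det Q\not\equiv0$, Lemma 1.1(a) gives a point where $h\succ0$.

(iii) With $H=I$, we have $\operatorname{Re}\Phi(te^{i\theta})=\operatorname{Re}B+\cos\theta\,(tA+t^{-1}C)$. This is semidefinite, and it is definite unless $\cos\theta=-1$. □

Case (i) contains (1.3), also with equality. Case (ii) contains regular irreducible QBD equations. Applied to $(B^{-1}A,I,B^{-1}C)$, it contains the equations of [4, 15]. Case (iii) contains the overdamped and weakly overdamped systems and allows any gyroscopic term.

## 3. The MSD algorithm

We recall the iteration from [14].

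**Algorithm 3.1.** Set $F=-B^{-1}C$, $E_0=G_0=I$, $S_0=0$ and $T_0=B^{-1}A$. For $k\ge0$, with $D_k=G_k+FS_k$, compute
$$\begin{aligned}E_{k+1}&=E_kD_k^{-1}FE_k,&G_{k+1}&=G_k+T_kD_k^{-1}FE_k,\\ S_{k+1}&=S_k+E_kD_k^{-1}T_k,&T_{k+1}&=-T_kD_k^{-1}T_k.\end{aligned}$$
The approximate solvents of (1.1) and (1.2) are $X_k=G_k^{-1}F$ and $Z_k=-S_k$.

Normalization multiplies $F,E_k,S_k,T_k$ by $t^{-1},t^{1-2^k},t,t^{2^k}$ and leaves $G_k$ and $D_k$ unchanged. The next theorem rests on the familiar reading of cyclic reduction as block elimination [2].

**Theorem 3.1.** *Under (A), the matrices $B$, $D_k$ and $G_k$ are nonsingular. In the normalized case, with $N=2^k$,*
$$BG_k=W_N^{-1},\qquad X_k=-W_NC,\qquad Z_k=-\hat W_{N-1}A,\tag{3.1}$$
*and $(BD_k)^{-1}$ is the central block of $\mathcal T_{2N-1}^{-1}$. For all solvents $X$ of (1.1) and $Z$ of (1.2),*
$$E_k=(I+S_kX)X^{N-1},\qquad T_k=(FZ-G_k)Z^N.\tag{3.2}$$

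**Proof.** Normalize. Then $B=\mathcal T_1$ is nonsingular. Consider vectors $x_1,\dots,x_{N+1}$ satisfying $Cx_{j-1}+Bx_j+Ax_{j+1}=0$ for $2\le j\le N$. By Lemma 2.1, $x_1$ and $x_{N+1}$ can be prescribed freely and determine the rest. We show by induction that step $k$ is reached and that
$$x_N=E_kx_1-S_kx_{N+1},\qquad x_1+B^{-1}Ax_2=G_kx_1+T_kx_{N+1}.\tag{3.3}$$

This is clear for $k=0$. Given (3.3), apply it to both halves of $x_1,\dots,x_{2N+1}$. The equation with $j=N+1$ becomes
$$D_kx_{N+1}=FE_kx_1-T_kx_{2N+1}.$$
If $D_kv=0$, the choice $x_1=x_{2N+1}=0$, $x_{N+1}=v$ gives a null vector of $\mathcal T_{2N-1}$, so $v=0$. Solve for $x_{N+1}$ and substitute into $x_{2N}=E_kx_{N+1}-S_kx_{2N+1}$ and into the second identity of (3.3). This gives (3.3) for $k+1$.

Taking $x_{N+1}=0$ in (3.3) gives $BG_k=B-AW_{N-1}C=W_N^{-1}$. Taking $x_1=0$ gives $S_k=\hat W_{N-1}A$. Hence $BD_k=B-AW_{N-1}C-C\hat W_{N-1}A$, which is the Schur complement at the central block of $\mathcal T_{2N-1}$. Finally, $x_j=X^{j-1}x$ and $x_j=Z^{N+1-j}x$ give (3.2). □

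## 4. Convergence of the MSD algorithm

**Theorem 4.1.** *Assume (A). Then Algorithm 3.1 does not break down, and $X_k$ and $Z_k$ are bounded. In cases (a)–(c) below they converge to solvents $X$ of (1.1) and $Z$ of (1.2) with $\rho(X)\le t$ and $\rho(Z)\le1/t$, and $G_k\to I+B^{-1}AX$. Let $\epsilon_k$ denote either $\|X_k-X\|$ or $\|Z_k-Z\|$.*

*(a) If $|\lambda_n|>|\lambda_{n+1}|$, then $X$ is the minimal solvent, $Z^{-1}$ is the dominant solvent when $A$ is nonsingular, and*
$$\limsup_{k\to\infty}\epsilon_k^{1/2^k}\le|\lambda_{n+1}|/|\lambda_n|<1.$$

*(b) If $Q$ has exactly one distinct eigenvalue on $|\lambda|=t$, then $\epsilon_k=O(2^{-k})$.*

*(c) If (S$_\alpha$) holds and $|\lambda_n|=|\lambda_{n+1}|$, there are $c_1,c_2>0$ such that $c_12^{-k}\le\epsilon_k\le c_22^{-k}$ for all large $k$.*

*(d) Assume (S$_\alpha$), critical or not. Put $\gamma=1-2\alpha/\pi$ and $Y_k=(HBG_k)^{-1}$, so that $X_k=-Y_kHC$. Then $Y=\lim Y_k$ exists, and for $2^k\ge8n^2$,*
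$$\frac{\|Y_k-Y\|}{\|Y\|}\le\frac{12}{\gamma\cos^2\alpha}\left(\frac{n^2}{2^k}\right)^{\gamma}.\tag{4.1}$$

The proof uses three lemmas, all for the normalized problem. The first is an error formula based on the usual triangular factorization of block Toeplitz matrices; compare [1].

**Lemma 4.1.** *Assume (A). Let $W^{-1}=B-AWC$, $X=-WC$, $R=-AW$ and $\Gamma_N=\sum_{j=0}^NX^jWR^j$. Then*
$$W-W_N=WR^N\Gamma_N^{-1}X^NW,\qquad\Gamma_N^{-1}=W^{-1}-C\hat W_NA.\tag{4.2}$$
*In particular, $\Gamma_N^{-1}$ is bounded. If (S$_\alpha$) holds and $W=\lim W_N$, then $\Gamma_N$ is $\alpha$-sectorial.*

**Proof.** Let $\tilde{\mathcal T}$ be $\mathcal T_{N+1}$ with its last diagonal block replaced by $W^{-1}$. Then $\tilde{\mathcal T}=\mathcal R\operatorname{diag}(W^{-1},\dots,W^{-1})\mathcal X$. Here $\mathcal R$ is upper bidiagonal with blocks $I,-R$, and $\mathcal X$ is lower bidiagonal with blocks $I,-X$. Hence the corner blocks of $\tilde{\mathcal T}^{-1}$ are
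$$\begin{bmatrix}W&WR^N\\X^NW&\Gamma_N\end{bmatrix}.$$
The leading part $\mathcal T_N$ of $\tilde{\mathcal T}$ is nonsingular. So $\Gamma_N$ is the inverse of its Schur complement, and $\mathcal T_N^{-1}$ is the Schur complement of $\Gamma_N$ in $\tilde{\mathcal T}^{-1}$. This proves (4.2).

Under (S$_\alpha$), the matrix $W_L^{-1}-C\hat W_NA$ is the inverse of a diagonal block of $\mathcal T_{N+L}^{-1}$. It is $\alpha$-sectorial by Lemma 1.1. Let $L\to\infty$. □

**Lemma 4.2.** *Assume (S$_\alpha$), and let $W=\lim W_N$.*

*(a) For $u$ as in (2.5), the function $\overline{u^*\phi u}$ on $\mathbb T$ extends to a function $f$ that is analytic on the closed disc, takes values in $\Sigma_\alpha$, and has $f(0)=b^*Wb$. Moreover, $|f|\le c\|b\|^2$ with $c$ independent of $b$.*

*(b) The matrices $X$ and $R^*$ have the same spectral subspace $\mathcal L$ for their unimodular eigenvalues, and they agree on $\mathcal L$.*

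**Proof.** By (2.4), $\overline{u^*\phi u}=f$ on $\mathbb T$, where
$$f(z)=(Wb)^*\Psi(z)Wb,\qquad\Psi(z)=W^{-*}(I-zR^*)(I-zX)^{-1}.$$
This rational function is analytic in the open disc. On $\mathbb T$ we have $|f|\le\sec\alpha\,u^*hu$, which is integrable, so $f$ has no pole there. By polarization, neither has $\Psi$. The Poisson formula and the convexity of $\Sigma_\alpha$ complete the proof of (a).

Next, $W^*\Psi(1/\lambda)=I+(X-R^*)(\lambda I-X)^{-1}$. Its residues on $\mathbb T$ vanish, so $X=R^*$ on the unimodular spectral subspace of $X$. That subspace is therefore contained in the corresponding subspace of $R^*$. The adjoint problem exchanges $X$ and $R^*$ and gives the reverse inclusion. □

The next lemma uses products of Halász polynomials. Kós used the same device for exponential sums; see [7].

**Lemma 4.3.** *If $\rho(X)\le1$ and $N\ge8n^2$, there is a scalar polynomial $p$ such that $p(z)(I-zX)^{-1}$ is a polynomial of degree less than $N$, and*
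$$|1-p|^2\le6\ \text{ on }\mathbb T,\qquad\int|1-p|^2\le6n^2/N.$$

**Proof.** Put $m=\lfloor N/n\rfloor$ and $r=m/(m+2)$. Let $\sigma$ be the average of the Taylor polynomials of degrees $0,\dots,m$ of $(r-z)/(1-rz)$. By Fejér's theorem, $|\sigma|\le1$ on the closed disc. Also $\sigma(0)=r$ and
$$\sigma(1)=-1+\frac{(1+r)(1-r^{m+1})}{(m+1)(1-r)}=-r^{m+1}<0.$$
So $\sigma(z_0)=0$ for some $z_0\in(0,1)$. The polynomial $p_0(z)=\sigma(z_0z)/r$ satisfies $p_0(0)=1$, $p_0(1)=0$ and $|p_0|\le1+2/m$ on the closed disc.

Set $p(z)=\prod_{i=1}^np_0(\mu_iz)$, where the $\mu_i$ are the eigenvalues of $X$. Then $p/\det(I-zX)$ is a polynomial of degree at most $n(m-1)$. Hence $p(I-zX)^{-1}$ is a polynomial of degree at most $nm-1$.

Since $m\ge8n$ and $m\ge7N/(8n)$, we get $|p|\le e^{2n/m}\le e^{1/4}$ and
$$\int|1-p|^2=\int|p|^2-1\le e^{4n/m}-1\le5.2\,n/m\le6n^2/N.\qquad\square$$

**Proof of Theorem 4.1.** Normalize and put $N=2^k$. Absence of breakdown and boundedness follow from Theorem 3.1 and Lemma 2.1. By (3.1) it suffices to study $W_N$, since the assertions about $Z_k$ follow from the dual problem. Once $W_N$ is known to converge, Theorem 2.1 gives the stated properties of the limits.

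*Part (a).* Take $W$ from Theorem 2.1. Then $\rho(X)=|\lambda_{n+1}|$ and $\rho(R)=1/|\lambda_n|$. By Lemma 4.1, $\|W-W_N\|\le c\|R^N\|\|X^N\|$, which gives the rate.

*Part (b).* Again take $W$ from Theorem 2.1, and let $\mu$ be the unimodular eigenvalue of $Q$. Replacing $X,R$ by $X/\mu,\mu R$ changes neither $\Gamma_N$ nor the right side of (4.2). Afterwards, $1$ is the only possible unimodular eigenvalue of $X$ and $R$.

Each of $X^N$, $R^N$ and $\Gamma_N$ is then a matrix polynomial in $N$ plus an exponentially small term. Since $\Gamma_N^{-1}$ is bounded, the polynomial part of $\Gamma_N$ is invertible for large $N$, and its inverse is exponentially close to $\Gamma_N^{-1}$. Thus $W_N$ is a rational function of $N$ plus an exponentially small term. It is bounded, so it converges with error $O(1/N)$.

*Part (c), upper bound.* Under (S$_\alpha$), let $W=\lim W_N$. Let $u$ be as in (2.5), and let $w$ be the corresponding solution of the adjoint problem with right side $b'$. Then $a(v,w)=b'^*v(0)$ for $v\in\mathcal V$. As in the Aubin–Nitsche argument [6], for every $v\in\mathcal P_N$,
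$$b'^*(W-W_N)b=a(u-u^N,w)=a(u-u^N,w-v).$$
Together with (2.6), this gives
$$|b'^*(W-W_N)b|\le\sec^2\alpha\;\operatorname{dist}_h(u,\mathcal P_N)\operatorname{dist}_h(w,\mathcal P_N).\tag{4.3}$$
For $N\ge8n^2$, Lemma 4.3 gives $pu\in\mathcal P_N$, so
$$\operatorname{dist}_h(u,\mathcal P_N)^2\le\int|1-p|^2|f|.\tag{4.4}$$
By Lemma 4.2(a), the right side is $O(\|b\|^2/N)$. The same argument applies to $w$. Hence $\|W-W_N\|=O(1/N)$.

*Part (c), lower bound.* In the critical case $X$ has an eigenvalue $\mu\in\mathbb T$. Choose $y\neq0$ with $y^*X=\mu y^*$. By Lemma 4.2(b), $\mathcal L^\perp$ is invariant under $X^*$ and $R$, and both have spectral radius less than $1$ there. Hence $y\notin\mathcal L^\perp$.

Moreover, $(R-\bar\mu I)y=(R-X^*)y\in\mathcal L^\perp$. So $\|R^{j+1}y-\bar\mu R^jy\|$ is summable, $R^jy$ is bounded, and
$$|y^*\Gamma_Ny|=\Big|\sum_{j=0}^N\mu^jy^*WR^jy\Big|\le cN.$$

Choose $x\in\mathcal L$ with $y^*x=1$, and put $\xi=X^Nx=(R^*)^Nx$. Apply Lemma 1.1(a) to $\Gamma_N$ and the vectors $y$ and $\Gamma_N^{-1}\xi$:
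$$1=|y^*\xi|^2\le\sec^2\alpha\,|y^*\Gamma_Ny|\,|\xi^*\Gamma_N^{-1}\xi|.$$
Write $x=Xx'$ with $x'\in\mathcal L$, so that $W^{-1}x=-Cx'$. By (4.2) and (3.1),
$$\xi^*\Gamma_N^{-1}\xi=x^*W^{-1}(W-W_N)W^{-1}x=-x^*W^{-1}(X_k-X)x'.$$
The vectors $x,x'$ do not depend on $N$. Therefore $\|X_k-X\|\ge c_1/N$.

*Part (d).* Put $\delta=n^2/N$. We claim that
$$\int|1-p|^2|f|\le12\gamma^{-1}\delta^\gamma|f(0)|.\tag{4.5}$$
If $\alpha=0$, then $f$ is real on $\mathbb T$, hence constant, and (4.5) is clear.

Let $\alpha>0$ and $b\ne0$. We use Kolmogorov's weak-type argument with $q=\pi/(2\alpha)$. Since $\operatorname{Re}f(0)>0$, the function $f^q$ is analytic in the open disc, continuous on its closure, and has nonnegative real part. For $s>0$, the harmonic function $\operatorname{Re}\big(f^q/(f^q+s^q)\big)$ is nonnegative, and it is at least $1/2$ where $|f|\ge s$. The mean value property gives
$$\operatorname{meas}\{z\in\mathbb T:|f(z)|>s\}\le2(|f(0)|/s)^q.$$
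Using both bounds of Lemma 4.3 and $\gamma=1-1/q$, we obtain
$$\int|1-p|^2|f|\le12\int_0^\infty\min\{\delta,(|f(0)|/s)^q\}\,ds=12\gamma^{-1}\delta^\gamma|f(0)|.$$
This proves (4.5). Now $|f(0)|\le\|W\|\|b\|^2$, and the same estimate holds for $w$. Inserting (4.4) and (4.5) in (4.3) gives (4.1), because $Y_k=W_N$. □

The following special case contains Theorem 4.1 of [14], removes its sign conditions for convergence, and includes the boundary.

**Corollary 4.1.** *Let $B$ be nonsingular and $4\|B^{-1}A\|\|B^{-1}C\|\le1$. Then the MSD algorithm converges with error $O(2^{-k})$, and quadratically if the inequality is strict. Under (1.3), $E_k$ and $T_k$ tend to zero. If $B^{-1}A\ge0$ and $B^{-1}C\ge0$, then $G_k$ decreases, $S_k$ increases, and every $D_k$ is a nonsingular M-matrix.*

**Proof.** Apply Proposition 2.1(i) and Theorem 4.1. If the inequality is strict, we can arrange $h\succ0$ on $\mathbb T$, so (2.4) shows that the problem is not critical. Under (1.3) this is possible with $t=1$. Then $\rho(X),\rho(Z)<1$, and (3.2) gives $E_k,T_k\to0$.

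For the last assertion, normalize so that $B=I$, $A,C\ge0$ and $\|A\|,\|C\|\le1/2$. Conjugation by $\operatorname{diag}((-1)^jI)$ turns $\mathcal T_N$ into $I-\mathcal N_N$ with $\mathcal N_N\ge0$ and $\|\mathcal N_N\|\le1$. This matrix is nonsingular, so $\rho(\mathcal N_N)<1$. The Neumann series shows that the diagonal blocks of $\mathcal T_N^{-1}$ are nonnegative and that $W_N$ and $\hat W_N$ increase with $N$. Theorem 3.1 now gives the monotonicity and shows that $D_k$ is a Z-matrix with nonnegative inverse. □

## 5. Examples

The examples are exact and normalized. The first shows that (A) alone does not give convergence when two eigenvalues lie on the circle.

**Example 5.1.** Let $\mu=e^{2\pi i/3}$ and
$$A=\begin{bmatrix}-1&-\frac12\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&\frac{1+\mu}2\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}0&-\frac\mu2\\0&-\mu\end{bmatrix}.$$
The diagonal entries of $h$ are $|1-z|^2/2$ and $|1-\mu z|^2/2$, and $\det h=\frac3{16}|1-z|^2|1-\mu z|^2$. So (A) holds. The eigenvalues of $Q$ are $\infty,1,\mu,0$. Induction in (2.1) gives
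$$W_N=\begin{bmatrix}1&-\frac{1+\mu^N}2\\0&1\end{bmatrix},\qquad X_k=\begin{bmatrix}0&-\frac12\mu^{2^k+1}\\0&\mu\end{bmatrix}.$$
Thus $X_k$ alternates between two different matrices.

For $\alpha=0$, the bound (4.1) is sharp up to the factor $12$.

**Example 5.2.** Let $X=I+J$, where $J$ is the $n\times n$ upper shift, and let $\phi=(I-zX)^*(I-zX)$. Then (S$_0$) holds, and Lemma 4.1 applies with $W=I$ and $R=X^*$. It gives
$$x^*(I-W_N)x=\max_{y\ne0}\frac{|y^*X^Nx|^2}{\sum_{j=0}^N\|y^*X^j\|^2}.$$
For a unit vector $x$, the function $P(j)=y^*X^jx$ is a polynomial of degree less than $n$, and the denominator is at least $\sum|P(j)|^2$. For $x=e_n$, every such polynomial occurs, and the denominator equals $\sum_j\sum_l|\Delta^lP(j)|^2$, where $\Delta$ is the forward difference.

Rescale $j$ by $N$. The Legendre expansion gives $\max|P(1)|^2/\int_0^1|P|^2=n^2$ over polynomials of degree less than $n$. Hence $W_N\to I$ and $N\|I-W_N\|\to n^2$.

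For $\alpha>0$, the uniform rate in (4.1) is slower than the rate $2^{-k}$ of each fixed critical problem. This loss is unavoidable.

**Proposition 5.1.** *Let $0<\alpha<\pi/2$ and $0<\beta<2\alpha/\pi$. There is $c>0$ such that, for every large $N$, some normalized equation of order $n=O(\log N)$ satisfies (S$_\alpha$) and*
$$\|W-W_N\|\ge c\,(N\log^2N)^{\beta-1}\|W\|.$$
*Consequently, (4.1) fails for every exponent larger than $\gamma$, even with a constant polynomial in $n$.*

**Proof.** Constants below depend only on $\alpha$ and $\beta$.

*Construction.* Fix $q>1$ with $\alpha'=\beta(\pi+\ln q)/2<\alpha$. Let $m=\lceil4\log_2N\rceil$. For an integer $\ell\geq 1$ put
$$d=\ell+m+1,\qquad L=2(N+1)d,\qquad\Lambda=q^{\ell+\beta},$$
and take the least $\ell$ with $\Lambda\ge mL$. Then $d=O(\log N)$ and $\Lambda=O(N\log^2N)$. Define
$$v(z)=\prod_{j=0}^\ell\frac{1+q^j\omega}{1+q^{j+\beta}\omega},\quad\omega=\frac{1-z}{1+z},\qquad\kappa(z)=\frac1{1+L(1-z)}.$$
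Both $v$ and $1/v$ are analytic on the closed disc. On $\mathbb T$ we have $|\kappa|\le1$ and $1\le|1/v|\le q\Lambda^\beta$. Also
$$0<v(0)\le q^{-(\ell+1)\beta}\prod_{j\ge0}(1+q^{-j})=O(\Lambda^{-\beta}).$$

The function $k(s)=\frac{d}{ds}\arctan e^s$ is unimodal, with integral $\pi/2$ and maximum $1/2$. For $\omega=iy$ with $y\neq0$ real, it follows that
$$|\arg v|=\int_0^{\beta\ln q}\sum_{j=0}^\ell k(s+j\ln q+\ln|y|)\,ds\le\beta\ln q\left(\frac\pi{2\ln q}+\frac12\right)=\alpha'.$$
Hence, for a fixed small $\varepsilon>0$,
$$\Theta=\begin{bmatrix}1/\bar v&\varepsilon\kappa^m/v\\0&1/v\end{bmatrix}$$
is $\alpha$-sectorial with $\operatorname{Re}\Theta\succ0$ on $\mathbb T$.

Let $\chi$ be the numerator of $v$ times the denominator of $\kappa^m$, as polynomials in $z$, scaled so that $\chi(0)=1$. It has no zeros in the closed disc, and $|\chi|^2\Theta$ is a trigonometric polynomial of degree at most $d$. Grouping $d$ consecutive coefficients turns its Toeplitz matrix into a block tridiagonal one with $n=2d$. The new symbol $\phi(z)$ is unitarily similar to $\bigoplus_{\zeta^d=z}(|\chi|^2\Theta)(\zeta)$, so (S$_\alpha$) holds.

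The leading $2\times2$ block of $W_N$ is obtained by solving the variational problem for $\Theta$ on $\chi\mathcal P_{Nd}$. That of $W$ is obtained by solving it on $\mathcal H^2$. Since $\Theta$ is triangular, block inversion gives
$$W_{11}=W_{22}=v(0),\qquad W_{12}=-\varepsilon\int\kappa^m\bar v,\qquad(W_N)_{12}=-\varepsilon\int\frac{\kappa^m}v|v_N|^2.$$
Here $v_N$ is the Galerkin solution of the scalar problem with symbol $1/v$ on $\chi\mathcal P_{Nd}$.

*Upper bound for $(W_N)_{12}$.* The polynomial $v_N$ has degree less than $L/2$. Since $\operatorname{Re}(1/v)\ge\cos\alpha'$, we have $\|v_N\|_{L^2}\le\sec\alpha'$. The Taylor coefficients of $\kappa$ are at most $1/L$, so its Toeplitz section of order $L/2$ has norm at most $1/2$. Sections of analytic symbols multiply. Thus
$$|(W_N)_{12}|=O(2^{-m}\Lambda^\beta)=o(1/\Lambda).$$

*Lower bound for $W_{12}$.* Partial fractions give
$$v=q^{-(\ell+1)\beta}+\sum_{j=0}^\ell\frac{c_j}{1+q^{j+\beta}\omega},\qquad c_j=(1-q^{-\beta})\prod_{i\ne j}\frac{1-q^{i-j-\beta}}{1-q^{i-j}}>0,$$
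and $c_\ell\ge1-q^{-\beta}$. Each term has nonnegative Taylor coefficients in $z$. The last one is
$$\frac{c_\ell(1+z)}{(1+\Lambda)(1-rz)},\qquad r=\frac{\Lambda-1}{\Lambda+1}.$$
The coefficients of $\kappa^m$ are also nonnegative. Since $\Lambda\ge mL$,
$$\int\kappa^m\bar v\ge\frac{c_\ell}{1+\Lambda}\kappa(r)^m\ge\frac{c_\ell}{1+\Lambda}\left(1+\frac2m\right)^{-m}\ge\frac{c_\ell e^{-2}}{1+\Lambda}.$$
Therefore $|(W-W_N)_{12}|/v(0)\ge c\Lambda^{\beta-1}$ for large $N$.

Finally, replace $(A,B,C)$ by $(KAK,KBK,KCK)$ with $K=(\operatorname{Re}W)^{1/2}$. This preserves (S$_\alpha$). The new limit $K^{-1}WK^{-1}$ has norm at most $\sec\alpha$, and the new error has norm at least $|(W-W_N)_{12}|/v(0)$. This proves the inequality. The last assertion follows by taking $N=2^k$ and $\beta$ close to $2\alpha/\pi$. □

## 6. Concluding remarks

Accretivity on one circle keeps the MSD algorithm well defined and gives quadratic convergence outside the critical case. A sector condition gives convergence of exact order $2^{-k}$ in the critical case. It also guarantees relative accuracy $\eta<1$ in $Y_k$ after $2\log_2n+\gamma^{-1}\log_2(1/\eta)+O_\alpha(1)$ steps, independently of the coefficients.

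We do not claim that (A) is necessary for convergence, or that the dependence on $n$ in (4.1) is optimal for $\alpha>0$. We have not classified the accretive, nonsectorial equations with several eigenvalues on the circle. All results concern exact arithmetic.
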